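# Learning all absolutely co-learnable families conservatively takes exactly the halting problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An indexed family is absolutely co-learnable if, in every class preserving hypothesis space, a learner reading positive and negative data can erase all hypotheses except a single correct one. Jain, Kinber, Lange, Wiehagen and Zeugmann proved that such families are learnable in the limit from positive data, and asked whether the learner can be made conservative. We give a negative answer and determine the oracle needed. All absolutely co-learnable families are conservatively learnable with oracle $X$ if and only if $X$ computes the halting problem. One family witnesses the lower bound for all other oracles, even for class comprising learners that may violate conservativeness a constant or ordinal number of times. The proof combines a characterization of absolute co-learnability with a construction that needs no priority argument. The same construction shows that absolute co-learnability of indexed families is $\Pi^0_4$-complete.

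## 1. Introduction

A co-learner identifies a language by discarding hypotheses until, in the limit, a single correct one is left. The model is due to Freivalds et al. [5]. Its power depends on the hypothesis space, so it is natural to single out the indexed families that are co-learnable in *every* class preserving space. Jain et al. [9] denote this type by $AAllInf$ for learning from informant and by $AAllTxt$ for learning from text.

Kummer [10] showed that a family is in $AAllInf$ iff equality of hypotheses is decidable in all its class preserving spaces. Absolute co-learnability was at first conjectured to force finite learnability ($FinInf$). An example of Selivanov [14] refutes this (cf. [4, 10]), and in [9, Theorem 17] it was adapted to prove $AAllTxt\not\subseteq FinInf$.

On the positive side, every family in $AAllInf$ is learnable in the limit from text [9, Corollary 19]. Families in $FinInf$ even have conservative text learners [11], which give up a hypothesis only when the data contradict it. Jain et al. therefore asked whether all families in $AAllInf$ have conservative learners, in a class preserving or at least in a class comprising space [9, Sections 3.4 and 5]. To our knowledge, both questions have remained open. Our results are of three kinds.

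*Characterization:* Record, for each language of a family, the points at which other members first differ from it. The family is finitely learnable iff this r.e. relation has a recursive bound. We prove that it is in $AAllInf$ iff every *recursive subset* of the relation has a recursive bound (Theorem 1). Both questions thus have a positive answer for families with a decidable consistency problem.

*Lower bounds:* In general both answers are negative. We construct a family in $AAllInf$ on which every text learner gives up unrefuted hypotheses unboundedly often, unless its oracle computes the halting problem. Under the same condition, a subfamily in $AAllTxt$ forces unboundedly many mind changes from informant. Ordinal bounds fail as well. With the halting problem as oracle, both numbers can be made zero for every family in $AAllInf$ (Theorem 3 and Corollary 5).

*Complexity:* The index sets of $AAllInf$ and $AAllTxt$ are $\Pi^0_4$-complete (Theorem 8). Hence neither type has a characterization of the logical form of Angluin's tell-tale condition [1].

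The closest earlier result is Selivanov's example, which we strengthen but do not use. Defeating a conservative learner by finite parts of an infinite language is an idea of Angluin [1] and of Lange and Zeugmann [12]. Delaying an enumeration until a given function has converged is a standard device in the theory of r.e. sets (cf. [15]). Our main step, Lemma 1, arranges these delays so that no information is lost.

There are parallels in computable structure theory. Goncharov [8] showed that additional decidability makes computable categoricity effective, and White [17] proved that computable categoricity is $\Pi^0_4$-hard. In [3, 16] the presentations of a structure receive an oracle, whereas here only the learner does. Index sets of standard learning types were studied by Beros [2].

Section 2 fixes notation. Section 3 contains the definitions, the characterization and the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses the results.

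## 2. Notations

We write $\mathbb N=\{0,1,\dots\}$, use $\subset$ for proper inclusion and $\#$ for incomparability, and put $\max\emptyset=0$. Angle brackets denote recursive bijective codings of tuples. For a function $f$, let $f[p]=(f(0),\dots,f(p-1))$. A *majorant* of a total function $f$ is a total function $g$ with $g\ge f$ everywhere.

Let $\varphi$ be a Gödel numbering with step counting measure $\Phi$. Let $W_e$ be the domain of $\varphi_e$, and let $K$ be the halting problem. The letter $X$ ranges over oracles, and $\le_T$ is Turing reducibility. For other notions of recursion theory see [13].

## 3. Absolute learning by erasing

### 3.1. Definitions

We use the terminology of [9]. A *hypothesis space* is a total recursive $\psi:\mathbb N^2\to\{0,1\}$. Its $j$th language is $L(\psi_j)=\{x\mid\psi_j(x)=1\}$, where $\psi_j(x)=\psi(j,x)$. An *indexed family* $\mathscr L$ is the collection of languages of some hypothesis space, all assumed non-empty.

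A space is *class preserving* for $\mathscr L$ if its languages are exactly those of $\mathscr L$, and *class comprising* if they include those of $\mathscr L$. It has a *recursive equality problem* if $\{(i,j)\mid\psi_i=\psi_j\}$ is recursive. A family is *inclusion-free* if no member properly contains another. It is *discrete* if each member is distinguished from all others by an initial segment of its characteristic function.

A *text* for $L$ is an infinite sequence listing exactly the elements of $L$. An *informant* for $L$ lists all numbers, each labeled according to its membership in $L$. The *ordered* informant lists them in increasing order. For a text $t$, let $t_y$ be its first $y+1$ entries and $t_y^+$ the set of these entries.

An *inductive inference machine* (IIM) maps finite data sequences to numbers or to the symbol "?". It *learns* $\mathscr L$ in the space $\psi$ if, on every text (respectively, informant) for any $L\in\mathscr L$, its outputs converge to a $\psi$-index of $L$ (Gold [7]).

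**Definition 1.** An IIM makes a *mind change* when it outputs a number different from the last number $j$ that it output before. On text, this mind change is a *retraction* if all data read so far belong to $L(\psi_j)$.

$FinInf$ consists of the families learnable from informant without mind changes, in some class comprising space. A text learner for $\mathscr L$ is *conservative* if it makes no retraction on texts for members of $\mathscr L$ [1]. The types $CConsvTxt$, $ConsvTxt$ and $AConsvTxt$ require a conservative learner in some class comprising space, in some class preserving space, and in every class preserving space, respectively. For a type $Lt$, we write $Lt[X]$ if the learner may query $X$. Hypothesis spaces remain recursive.

An *$\mathscr L$-sequence* is an infinite data sequence each of whose initial segments extends to a text (respectively, an informant) for some member of $\mathscr L$. Suppose an IIM makes infinitely many retractions on an $\mathscr L$-sequence. Then no constant bounds its retractions on the members of $\mathscr L$. Neither does an ordinal counter in the sense of Freivalds and Smith [6], since the counter would descend infinitely often. The same applies to mind changes.

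**Definition 2** (Jain et al. [9])**.** $\mathscr L\in AAllInf$ iff for every class preserving space $\psi$ there is a machine with the following property. On each informant for any $L\in\mathscr L$, it eventually outputs all natural numbers but one, and the omitted number is a $\psi$-index of $L$. The type $AAllTxt$ is defined in the same way with texts.

We use these types only through the following result.

**Proposition 1** (Kummer [10]; Jain et al. [9, Proposition 4 and Theorem 4])**.** *Let $\mathscr L$ be an indexed family.*

1. *$\mathscr L\in AAllInf$ iff all class preserving spaces for $\mathscr L$ have a recursive equality problem.*
2. *$\mathscr L\in AAllTxt$ iff $\mathscr L\in AAllInf$ and $\mathscr L$ is inclusion-free.*

### 3.2. Characterizations

The *first difference* of two distinct total functions is the least argument on which they differ.

**Definition 3.** The *branching set* of a hypothesis space $\psi$ is the r.e. set
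$$Br(\psi)=\{(j,p)\mid(\exists i)[\,p\text{ is the first difference of }\psi_i\text{ and }\psi_j\,]\}.$$
A total function $g$ *bounds* a set $S\subseteq\mathbb N^2$ if $y<g(k)$ for all $(k,y)\in S$. An r.e. set $S\subseteq\mathbb N^2$ is *lazy* if each of its recursive subsets has a recursive bound.

**Theorem 1.** *For any indexed family $\mathscr L$ and any class preserving space $\psi$ for it, $\mathscr L\in AAllInf$ iff $Br(\psi)$ is lazy.*

**Proof.** *Necessity:* Let $R\subseteq Br(\psi)$ be recursive. We define a space $\eta$. Given $j$ and $e$, let $p$ be the least number with $(j,p)\in R$ and $\Phi_e(j)\le p$. If there is no such $p$, put $\eta_{\langle j,e\rangle}=\psi_j$. Otherwise put $\eta_{\langle j,e\rangle}=\psi_i$, where $i$ is least such that $p$ is the first difference of $\psi_i$ and $\psi_j$.

To compute $\eta_{\langle j,e\rangle}(x)$, test whether such a $p\le x$ exists. If not, the value is $\psi_j(x)$. If so, search for $i$, which exists because $R\subseteq Br(\psi)$. Thus $\eta$ is total recursive. For an index $e_0$ of the empty function we have $\eta_{\langle j,e_0\rangle}=\psi_j$. So $\eta$ is class preserving, and it has a recursive equality problem by Proposition 1.

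By the recursion theorem there is an $e$ such that, for all $j$,
$$\varphi_e(j)\text{ is defined}\iff\eta_{\langle j,e\rangle}=\eta_{\langle j,e_0\rangle}.$$
If $\varphi_e(j)$ were undefined, the right side would hold by the definition of $\eta$, a contradiction. Hence $\varphi_e$ is total, and $\eta_{\langle j,e\rangle}=\psi_j$ for all $j$. Consequently no $(j,p)\in R$ satisfies $\Phi_e(j)\le p$. The recursive function $\Phi_e$ bounds $R$.

*Sufficiency:* Let $\eta$ be any class preserving space. The set
$$R=\{(j,p)\mid(\exists i\le p)[\,p\text{ is the first difference of }\eta_i\text{ and }\psi_j\,]\}$$
is a recursive subset of $Br(\psi)$. Let $g$ be a recursive bound for it. If $\eta_i\ne\psi_j$, their first difference is less than $\max\{i,g(j)\}$. Hence the relation $\eta_i=\psi_j$ is decidable.

To decide whether $\eta_i=\eta_{i'}$, search for a $j$ with $\eta_i=\psi_j$ and test whether $\eta_{i'}=\psi_j$. Proposition 1 now gives $\mathscr L\in AAllInf$. □

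For comparison, we restate some familiar facts in terms of $Br(\psi)$. Assertion (3) relativizes a result of Lange and Zeugmann [11].

**Proposition 2.** *Let $\psi$ be a class preserving space for $\mathscr L$.*

1. *$\mathscr L$ is discrete iff $Br(\psi)$ has a bound.*
2. *$\mathscr L\in FinInf[X]$ iff $Br(\psi)$ has an $X$-recursive bound.*
3. *If $\mathscr L\in FinInf[X]$, then $\mathscr L\in ConsvTxt[X]$.*

**Proof.** A function $g$ bounds $Br(\psi)$ iff, for all $i,j$,
$$\psi_i[g(j)]=\psi_j[g(j)]\ \Longrightarrow\ \psi_i=\psi_j.\tag{$*$}$$
This gives (1).

For (2), suppose $g$ is given. The learner waits until the data confirm $\psi_j[g(j)]$ for some $j$ not exceeding the length of the input, and then outputs $j$ forever. Conversely, run a finite learner on the ordered informant for $L(\psi_j)$. Let $g(j)$ be the number of examples read when it first outputs a number. Then $(*)$ holds.

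For (3), take an $X$-recursive $g$ satisfying $(*)$, and put $T_j=\{x\in L(\psi_j)\mid x<g(j)\}$. The learner keeps its hypothesis as long as that language contains the data. When it needs a new hypothesis on $t_y$, it takes the least $j\le y$ with $T_j\subseteq t_y^+\subseteq L(\psi_j)$, and outputs "?" if there is none. It makes no retractions.

Let $L=L(\psi_i)$ be the target. Each number $j$ that is output satisfies $T_j\subseteq L$. If also $L\subseteq L(\psi_j)$, then $L=L(\psi_j)$ by $(*)$. So each wrong hypothesis is eventually refuted and never returns. From some time on $i$ qualifies, and all new hypotheses are at most $i$. Hence the learner converges to a correct index. □

The *consistency problem* of $\mathscr L$ is the set $\{\psi_j[p]\mid j,p\in\mathbb N\}$, where $\psi$ is any class preserving space.

**Corollary 2.** *$AAllInf\subseteq FinInf[K]\subseteq ConsvTxt[K]$. If $\mathscr L\in AAllInf$ has a recursive consistency problem, then $\mathscr L\in FinInf$, and hence $\mathscr L\in ConsvTxt$.*

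**Proof.** Let $Br(\psi)$ be lazy. Each column $\{p\mid(j,p)\in Br(\psi)\}$ is finite, since otherwise it would have an infinite recursive subset. (This recovers the known discreteness of such families, cf. [10].) The oracle $K$ decides whether a column has an element $p\ge n$, so it computes a bound.

If the consistency problem is recursive, then so is $Br(\psi)$, and laziness gives a recursive bound. Now apply Proposition 2. □

## 4. Lower bounds

Call a total function $m$ *approximable from below* if the set
$$S_m=\{(x,y)\mid y<m(x)\}$$
is r.e. The bounds of $S_m$ are exactly the majorants of $m$. Our main result is the following.

**Theorem 3.** *Let $m:\mathbb N\to\mathbb N$ be approximable from below. There are indexed families $\mathscr L^\infty\subseteq\mathscr L$, with $\mathscr L\in AAllInf$ and $\mathscr L^\infty\in AAllTxt$, such that the following holds for every oracle $X$.*

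1. *If $m$ has an $X$-recursive majorant, then both families are in $FinInf[X]$ and in $ConsvTxt[X]$.*
2. *Otherwise, whichever class comprising space is used,*
   - *(a) every $X$-recursive IIM learning $\mathscr L$ from text makes infinitely many retractions on some $\mathscr L$-sequence;*
   - *(b) every $X$-recursive IIM learning $\mathscr L^\infty$ from informant makes infinitely many mind changes on some $\mathscr L^\infty$-sequence.*

The proof occupies Sections 4.1–4.4. We first replace $m$ by a function $\theta$ that is equally hard to majorize and for which $S_\theta$ is lazy. We then build the families from $\theta$.

### 4.1. Lazy sets

For use in Section 4.6 we let $m$ have two arguments. So let $m(d,z)$ be approximable from below. From an enumeration of $S_m$ we obtain a recursive approximation $m_s(d,z)\le s$ that is non-decreasing in $s$ and has limit $m(d,z)$. Put
$$\ell_e(s)=\max\{\ell\le s\mid(\forall y<\ell)[\Phi_e(y)\le s\text{ and }\varphi_e(y)<s]\}.$$
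This function is recursive in $e,s$ and non-decreasing in $s$. It is unbounded in $s$ iff $\varphi_e$ is total. Define
$$\theta_s(\langle d,z,n\rangle)=\min\bigl(\{m_s(d,z)\}\cup\{\ell_e(s)\mid e\le d,\ \ell_e(s)>n\}\bigr),$$
$$\theta(k)=\max_s\theta_s(k).$$
We have $\theta(\langle d,z,n\rangle)\le m(d,z)$. So $\theta$ is total, and it is approximable from below.

Informally, the numbers $\ell_0(s),\dots,\ell_d(s)$ cut the interval from $0$ to $m_s(d,z)$ into at most $d+2$ pieces. Starting at $n$, the function $\theta_s$ reaches only the next cut. Stopping at the cuts makes $S_\theta$ lazy. Nevertheless, any majorant of $\theta$ crosses the whole interval in $d+2$ steps, without knowing where the cuts are.

**Lemma 1.**

1. *For every $X$, the function $\theta$ has an $X$-recursive majorant iff $m$ has one.*
2. *If each function $\lambda z.m(d,z)$ has a recursive majorant, not necessarily uniformly in $d$, then $S_\theta$ is lazy.*
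3. *For each $d$ there is an $n$ such that $\theta(\langle d,z,n\rangle)=m(d,z)$ for all $z$.*

**Proof.** (1) A majorant of $m$ yields one of $\theta$, because $\theta(\langle d,z,n\rangle)\le m(d,z)$. Conversely, let $g\ge\theta$. Given $d$ and $z$, compute from $g$ the numbers
$$n_0=0,\qquad n_{r+1}=\max\{n_r,\ g(\langle d,z,n_r\rangle)\}.$$
It suffices to show that $n_{d+2}\ge m(d,z)$. Suppose not, and fix $s$ with $m_s(d,z)=m(d,z)$. For each $r\le d+1$ we have
$$\theta_s(\langle d,z,n_r\rangle)\le n_{r+1}\le n_{d+2}<m_s(d,z).$$
By the definition of $\theta_s$, some $e\le d$ then satisfies $n_r<\ell_e(s)\le n_{r+1}$. Thus each of the $d+2$ disjoint intervals $(n_r,n_{r+1}]$ contains one of the $d+1$ numbers $\ell_0(s),\dots,\ell_d(s)$, a contradiction.

(2) Let $R\subseteq S_\theta$ be recursive. For $(k,y)\in R$, let $s(k,y)$ be the least $s$ with $y<\theta_s(k)$. The function
$$y\mapsto\max\{s(k,y)\mid k\le y,\ (k,y)\in R\}$$
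is total recursive. Let $e$ be an index for it. Let $h(n)$ be the least $s$ with $\ell_e(s)>n$. Then $h$ is total recursive, too.

*Claim.* If $(k,y)\in R$, $k=\langle d,z,n\rangle$, $d\ge e$ and $y\ge k$, then $y<h(n)$.

Put $s=s(k,y)$, so that $s\le\varphi_e(y)$. If $\ell_e(s)>n$, then $y<\theta_s(k)\le\ell_e(s)$. By the definition of $\ell_e$ this gives $\varphi_e(y)<s$, which is impossible. Hence $\ell_e(s)\le n$, that is, $s<h(n)$. It follows that
$$y<\theta_s(k)\le m_s(d,z)\le s<h(n),$$
and the claim is proved.

For each of the finitely many $d<e$, choose a recursive majorant $g_d$ of $\lambda z.m(d,z)$. If $(\langle d,z,n\rangle,y)\in R$ and $d<e$, then $y<m(d,z)\le g_d(z)$. Altogether, $R$ is bounded by the recursive function
$$k=\langle d,z,n\rangle\ \mapsto\ \max\{k,\ h(n),\ g_0(z),\dots,g_{e-1}(z)\}.$$

(3) Among $\ell_0,\dots,\ell_d$, consider the bounded functions, and choose $n$ at least as large as all their values. Fix $z$. For large $s$ we have $m_s(d,z)=m(d,z)$, and each unbounded $\ell_e$ with $e\le d$ satisfies $\ell_e(s)\ge m(d,z)$. Then $\theta_s(\langle d,z,n\rangle)=m(d,z)$. □

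### 4.2. The families

In Lemmas 2–5, $\theta$ may be any function approximable from below.

We use words over the letters $a,b,c_0,c_1,\dots$. Give $a$ weight $1$, $b$ weight $2$ and $c_k$ weight $k+3$. List the finite words by increasing total weight, breaking ties lexicographically, and identify each word with its position in this list. Then, as numbers,
$$v<va<vb<vc_k$$
for every word $v$ and every $k$. In particular, a word is greater than all its proper prefixes.

A *block* is a word $bc_ka^y$ with $y<\theta(k)$. A word is *admissible* if it is a concatenation of finitely many blocks. The empty word $\varepsilon$ is admissible. For a finite or infinite word $w$, let $P(w)$ be the set of its finite prefixes, including $\varepsilon$ and, if $w$ is finite, $w$ itself. Define
$$\mathscr L_\theta^\infty=\{P(ubc_ka^\infty)\mid u\text{ admissible},\ k\in\mathbb N\},$$
$$\mathscr L_\theta=\mathscr L_\theta^\infty\cup\{P(u)\mid u\text{ admissible}\}.$$

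We call $w$ the *generator* of $P(w)$. The admissible words form an r.e. set. Hence the generators of either family can be listed effectively as $w_0,w_1,\dots$, each given by its finite description $u$ or $(u,k)$. Let $\psi_j$ be the characteristic function of $P(w_j)$. Then $\psi$ is a class preserving space, and a program for it can be computed from an r.e. index of $S_\theta$.

The family $\mathscr L_\theta^\infty$ is inclusion-free, since $P(w)\subseteq P(w')$ implies $w=w'$ when $w$ is infinite. The next two lemmas hold for either family, with its space $\psi$.

**Lemma 2.**

1. *If $w_j=u$ is finite and $(j,p)\in Br(\psi)$, then $p\le ub$.*
2. *If $w_j=ubc_ka^\infty$ and $p>ubc_k$, then $(j,p)\in Br(\psi)$ iff $p=ubc_ka^{y+1}$ for some $y<\theta(k)$.*

**Proof.** Let $w_i\ne w_j$, and let $v$ be their longest common prefix. The first difference $p$ of $\psi_i$ and $\psi_j$ is the least word $v\alpha$ such that the letter $\alpha$ follows $v$ in $w_i$ or in $w_j$. In a generator, the letters $c_0,c_1,\dots$ occur only directly after $b$.

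(1) If $v$ is a proper prefix of $u$, then $p\le u$. If $v=u$, then $p\in\{ua,ub\}$, since $u$ does not end in $b$.

(2) If $v$ is a proper prefix of $ubc_k$, then $p\le ubc_k$. Otherwise $v=ubc_ka^y$ for some $y$, and $p=va$. The generator $w_i$ either ends after $v$ or continues with $b$. In both cases $bc_ka^y$ is one of its blocks, so $y<\theta(k)$.

Conversely, let $y<\theta(k)$. Then $ubc_ka^ybc_0a^\infty$ is a generator of both families, and it yields the first difference $ubc_ka^{y+1}$. □

**Lemma 3.** *Let $\mathscr F$ be $\mathscr L_\theta$ or $\mathscr L_\theta^\infty$.*

1. *$\mathscr F\in AAllInf$ iff $S_\theta$ is lazy.*
2. *If $\theta$ has an $X$-recursive majorant, then $\mathscr F\in FinInf[X]$.*

**Proof.** Assertion (2) follows from Lemma 2 and Proposition 2(2). For (1), by Theorem 1 we must show that $Br(\psi)$ is lazy iff $S_\theta$ is.

*Necessity:* Let $R\subseteq S_\theta$ be recursive. By Lemma 2,
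$$\{(j,\,bc_ka^{y+1})\mid w_j=bc_ka^\infty,\ (k,y)\in R\}$$
is a recursive subset of $Br(\psi)$. Let $g$ be a recursive bound for it, and let $j_k$ be the least $j$ with $w_j=bc_ka^\infty$. The word $bc_ka^{y+1}$ has more than $y$ proper prefixes, so as a number it exceeds $y$. Hence $k\mapsto g(j_k)$ is a recursive bound for $R$.

*Sufficiency:* Let $R\subseteq Br(\psi)$ be recursive. Let $R'$ consist of the pairs $(k,y)$ for which there is a $j\le y$ such that $w_j$ has the form $ubc_ka^\infty$ and $(j,ubc_ka^{y+1})\in R$. Then $R'$ is recursive, and $R'\subseteq S_\theta$ by Lemma 2. Let $g$ be a recursive bound for $R'$.

Consider any $(j,p)\in R$. If $w_j=u$ is finite, then $p\le ub$. If $w_j=ubc_ka^\infty$, then either $p\le ubc_k$, or $p=ubc_ka^{y+1}$ for some $y$. In the latter case $y<j$ or $(k,y)\in R'$. So in either case
$$p\le ubc_ka^{\max\{j,\,g(k)\}}.$$
These upper estimates are computable from $j$. Hence $R$ has a recursive bound. □

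### 4.3. Learning from text

A learner reading $ubc_k,\,ubc_ka,\,ubc_ka^2,\dots$ must at some point guess a word that it has not yet seen. Unless its oracle computes a majorant of $\theta$, it does so too early for some $k$. The family repeats itself after every admissible word, so this error can be provoked again and again.

**Lemma 4.** *Suppose $\theta$ has no $X$-recursive majorant. Let $M$ be an $X$-recursive IIM learning $\mathscr L_\theta$ from text in a class comprising space $\eta$. Then $M$ makes infinitely many retractions on some $\mathscr L_\theta$-sequence.*

**Proof.** We define admissible words $u_r$ and finite sequences $\sigma_r$, each properly extending its predecessor. The set of entries of $\sigma_r$ will be $P(u_r)$, and $M$ will make at least $r$ retractions on $\sigma_r$. Start with $u_0=\varepsilon$, and let $\sigma_0$ have the single entry $\varepsilon$.

Given $u=u_r$ and $\sigma_r$, put
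$$\tau_{k,y}=\sigma_r,\ ub,\ ubc_k,\ ubc_ka,\ \dots,\ ubc_ka^y.$$
The set of its entries is $P(ubc_ka^y)$. For fixed $k$, these sequences are initial segments of a text for $P(ubc_ka^\infty)\in\mathscr L_\theta$. Hence there is a $y$ such that $M(\tau_{k,y})$ is a number $j$ with
$$P(ubc_ka^{y+1})\subseteq L(\eta_j).$$
Let $g(k)$ be the least such $y$. The function $g$ is total and $X$-recursive. By assumption, some $k$ satisfies $g(k)<\theta(k)$.

Fix this $k$, and put $u_{r+1}=ubc_ka^{g(k)}$ and $j=M(\tau_{k,g(k)})$. Then $u_{r+1}$ is admissible, and $P(u_{r+1})\subset L(\eta_j)$.

Continuing $\tau_{k,g(k)}$ by repeating $u_{r+1}$ forever gives a text for $P(u_{r+1})\in\mathscr L_\theta$. On this continuation $M$ must output a number other than $j$. The first such output is a retraction, because all data lie in $L(\eta_j)$. Let $\sigma_{r+1}$ end at this point.

The union of the $\sigma_r$ is the required $\mathscr L_\theta$-sequence. □

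The proof only needs $M$ to output correct hypotheses infinitely often on each text. It also works for r.e. grammars as hypotheses, if $g(k)$ is taken to be the first suitable $y$ found by dovetailing. Thus Lemma 4 holds for behaviorally correct learners with r.e. grammars as well.

### 4.4. Learning from informant

**Lemma 5.** *Suppose $\theta$ has no $X$-recursive majorant. Let $M$ be an $X$-recursive IIM learning $\mathscr L_\theta^\infty$ from informant in a class comprising space. Then $M$ makes infinitely many mind changes on some $\mathscr L_\theta^\infty$-sequence.*

**Proof.** For a finite word $v$, let $\iota(v)$ list the numbers $0,1,\dots,v$, labeled according to their membership in $P(v)$. Proper extensions of $v$ are greater than $v$. Hence $\iota(v)$ is an initial segment of the ordered informant for $P(w)$ whenever $v$ is a prefix of $w$. In particular, for admissible $u$, the sequence $\iota(u)$ extends to an informant for $P(ubc_0a^\infty)\in\mathscr L_\theta^\infty$.

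We define admissible words $u_0=\varepsilon,u_1,u_2,\dots$, each properly extending its predecessor, such that $M(\iota(u_{r+1}))$ is a number different from $M(\iota(u_r))$.

Let $u=u_r$. The output $M(\iota(u))$ is an index of $P(ubc_ka^\infty)$ for at most one $k$. For this exceptional $k$, if it exists, put $g(k)=\theta(k)$. For every other $k$, let $g(k)$ be the least $y$ such that $M(\iota(ubc_ka^y))$ is a number different from $M(\iota(u))$. Such a $y$ exists because $M$ learns $P(ubc_ka^\infty)$.

The exception is a finite amount of information, so $g$ is $X$-recursive. Hence $g(k)<\theta(k)$ for some $k$, and this $k$ is not exceptional. Put $u_{r+1}=ubc_ka^{g(k)}$.

The union of the $\iota(u_r)$ is an $\mathscr L_\theta^\infty$-sequence. For every $r\ge1$, a mind change occurs between $\iota(u_r)$ and $\iota(u_{r+1})$. □

**Proof of Theorem 3.** Apply the construction of Section 4.1 to the function $(d,z)\mapsto m(d)$. For fixed $d$ it is constant, so $S_\theta$ is lazy by Lemma 1(2). Put $\mathscr L=\mathscr L_\theta$ and $\mathscr L^\infty=\mathscr L_\theta^\infty$. Both are in $AAllInf$ by Lemma 3(1). Being inclusion-free, $\mathscr L^\infty$ is in $AAllTxt$ by Proposition 1.

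By Lemma 1(1), the same oracles compute majorants of $m$ and of $\theta$. Assertion (1) now follows from Lemma 3(2) and Proposition 2(3). Assertion (2) follows from Lemmas 4 and 5. □

### 4.5. Comparisons with standard learning types

Every r.e. degree occurs as the least degree of an oracle for conservative learning.

**Corollary 4.** *For every r.e. set $B$ there is an $\mathscr L\in AAllInf$ such that, for all $X$ and all $Lt\in\{FinInf,ConsvTxt,CConsvTxt\}$,*
$$\mathscr L\in Lt[X]\iff B\le_TX.$$

**Proof.** Let $B=W_e$. Put $m(x)=\Phi_e(x)+1$ for $x\in B$, and $m(x)=0$ otherwise. This function is approximable from below and $B$-recursive, and each of its majorants computes $B$. Apply Theorem 3 and Proposition 2(3). □

For $B=K$ this strengthens Selivanov's example. All class preserving spaces for $\mathscr L$ have a recursive equality problem, yet every function $g$ satisfying $(*)$ computes the halting problem.

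**Corollary 5.** *For every oracle $X$, the following are equivalent.*

1. *$K\le_TX$.*
2. *$AAllInf\subseteq FinInf[X]$.*
3. *$AAllInf\subseteq ConsvTxt[X]$.*
4. *$AAllInf\subseteq CConsvTxt[X]$.*
5. *Each family in $AAllInf$ has an $X$-recursive text learner, in some class comprising space, with a constant or ordinal bound on its retractions.*
6. *Each family in $AAllTxt$ has an $X$-recursive informant learner, in some class comprising space, with a constant or ordinal bound on its mind changes.*

**Proof.** Corollary 2 and Proposition 2(3) give $(1)\Rightarrow(2)\Rightarrow(3)$. The implications $(3)\Rightarrow(4)\Rightarrow(5)$ and $(2)\Rightarrow(6)$ are immediate. If $K\not\le_TX$, take the function $m$ from the proof of Corollary 4 for $B=K$. Theorem 3(2) then refutes both (5) and (6). □

In particular, the questions of Jain et al. have the following answer.

**Corollary 6.** *$AAllInf\ \#\ Lt$ for all $Lt\in\{AConsvTxt,ConsvTxt,CConsvTxt\}$.*

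**Proof.** By Corollary 5, $AAllInf\not\subseteq CConsvTxt$. The relation $AConsvTxt\not\subseteq AAllInf$ follows from [9, Theorems 16 and 21(2)]. □

The proof in [9] that families in $AAllInf$ are learnable from text uses only their discreteness. As far as oracles for finite learning are concerned, absolute co-learnability indeed adds nothing to discreteness.

**Corollary 7.** *For every discrete indexed family $\mathscr D$ there are $\mathscr L\in AAllInf$ and $\mathscr L^\infty\in AAllTxt$ such that, for all $X$,*
$$\mathscr D\in FinInf[X]\iff\mathscr L^\infty\in FinInf[X]\iff\mathscr L\in CConsvTxt[X].$$

**Proof.** Let $\psi$ be class preserving for $\mathscr D$. By Proposition 2(1),
$$m(j)=\max\{p+1\mid(j,p)\in Br(\psi)\}$$
is total. It is approximable from below, and its majorants are the bounds of $Br(\psi)$. Apply Proposition 2(2) and Theorem 3. □

### 4.6. Complexity of the characterizations

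Proposition 1 quantifies over all hypothesis spaces, and Theorem 1 over all recursive subsets of the branching set. We show that such a quantifier is unavoidable. The *index set* of a learning type is the set of programs of hypothesis spaces whose languages form an indexed family of that type.

**Theorem 8.** *The index sets of $AAllInf$ and $AAllTxt$ are $\Pi^0_4$-complete.*

**Proof.** *Claim A. Both sets are $\Pi^0_4$.*

Being a program of a hypothesis space with non-empty languages is $\Pi^0_2$, and so is being inclusion-free. The statement that program $e$ computes a class preserving space for the given family is $\Pi^0_3$. The statement that this space has a recursive equality problem is $\Sigma^0_3$. Proposition 1 requires that, for every $e$, the first statement imply the second. This condition is $\Pi^0_4$.

*Claim B. Both sets are $\Pi^0_4$-hard.*

The set $\{e\mid W_e\text{ is recursive}\}$ is $\Sigma^0_3$-complete (cf. [13, 15]). Hence, for each $\Pi^0_4$ set $Q$, there is a recursive $f$ with
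$$q\in Q\iff(\forall d)[\,W_{f(q,d)}\text{ is recursive}\,].$$
Given $q$, put $m(d,z)=\Phi_{f(q,d)}(z)+1$ if $z\in W_{f(q,d)}$, and $m(d,z)=0$ otherwise. Construct $\theta$ as in Section 4.1. Programs for $\mathscr L_\theta$ and $\mathscr L_\theta^\infty$ can be computed from $q$. Since $\mathscr L_\theta^\infty$ is inclusion-free, Lemma 3(1) and Proposition 1 reduce the claim to showing that $q\in Q$ iff $S_\theta$ is lazy.

If $q\in Q$, then every function $\lambda z.m(d,z)$ is recursive. So $S_\theta$ is lazy by Lemma 1(2).

Conversely, let $S_\theta$ be lazy. Fix $d$, and take $n$ from Lemma 1(3). Then
$$\{(\langle d,z,n\rangle,y)\mid z\in\mathbb N,\ \Phi_{f(q,d)}(z)=y\}$$
is a recursive subset of $S_\theta$. A recursive bound for it bounds the running time of $\varphi_{f(q,d)}$ on its domain. Hence $W_{f(q,d)}$ is recursive. As $d$ was arbitrary, $q\in Q$. □

Angluin's condition [1] asks for a program that enumerates, for each $j$, a finite set $T_j\subseteq L(\psi_j)$ such that no $i$ satisfies $T_j\subseteq L(\psi_i)\subset L(\psi_j)$. It asserts the existence of a program with a $\Pi^0_3$ property, so it is $\Sigma^0_4$. By Theorem 8, no condition of this form characterizes $AAllInf$ or $AAllTxt$.

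## 5. Conclusions

Three properties of an indexed family can be read off its branching set.

| Property of the family | Condition on $Br(\psi)$ |
|---|---|
| finitely learnable from informant | it has a recursive bound |
| absolutely co-learnable from informant | each recursive subset has a recursive bound |
| discrete | it has a bound |

The first two properties coincide when the consistency problem is decidable. Without this assumption, absolutely co-learnable families need the same oracles for finite learning as arbitrary discrete families do. Their learnability from text, established in [9], cannot be improved to conservative learning. It cannot even be improved to a constant or ordinal bound on retractions, unless the learner has access to the halting problem.

Our examples contain infinite languages. For class comprising learning this is necessary, since a learner that conjectures the set of data read so far is conservative on all finite languages. We leave open which oracles are needed for class preserving conservative learning of absolutely co-learnable families of finite languages.

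## References

[1] D. Angluin, Inductive inference of formal languages from positive data, Inform. Control 45 (1980) 117–135.

[2] A. Beros, Learning theory in the arithmetic hierarchy, J. Symbolic Logic 79 (2014) 908–927.

[3] R. Downey, M. Harrison-Trainor, A. Melnikov, Relativizing computable categoricity, Proc. Amer. Math. Soc. 149 (2021) 3999–4013.

[4] R. Freivalds, D. Gobleja, M. Karpinski, C.H. Smith, Co-learnability and FIN-identifiability of enumerable classes of total recursive functions, in: Lecture Notes in Artificial Intelligence, vol. 872, Springer, Berlin, 1994, pp. 100–105.

[5] R. Freivalds, M. Karpinski, C.H. Smith, Co-learning of total recursive functions, in: Proc. 7th Annual Conf. on Computational Learning Theory, ACM Press, New York, 1994, pp. 190–197.

[6] R. Freivalds, C.H. Smith, On the role of procrastination in machine learning, Inform. Comput. 107 (1993) 237–271.

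[7] E.M. Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[8] S.S. Goncharov, Autostability and computable families of constructivizations, Algebra and Logic 14 (1975) 392–409.

[9] S. Jain, E. Kinber, S. Lange, R. Wiehagen, T. Zeugmann, Learning languages and functions by erasing, Theoret. Comput. Sci. 241 (2000) 143–189.

[10] M. Kummer, A learning-theoretic characterization of classes of recursive functions, Inform. Process. Lett. 54 (1995) 205–211.

[11] S. Lange, T. Zeugmann, Monotonic versus non-monotonic language learning, in: Lecture Notes in Artificial Intelligence, vol. 659, Springer, Berlin, 1993, pp. 254–269.

[12] S. Lange, T. Zeugmann, Language learning in dependence on the space of hypotheses, in: Proc. 6th Annual ACM Conf. on Computational Learning Theory, ACM Press, New York, 1993, pp. 127–136.

[13] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, New York, 1967.

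[14] V.L. Selivanov, Enumerations of families of general recursive functions, Algebra and Logic 15 (1976) 128–141.

[15] R.I. Soare, Recursively Enumerable Sets and Degrees, Springer, Berlin, 1987.

[16] J.D. Villano, Computable categoricity relative to a c.e. degree, arXiv:2401.06641.

[17] W.M. White, On the complexity of categoricity in computable structures, Math. Logic Quart. 49 (2003) 603–614.
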